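# Pointwise convergent two-level preconditioning for indefinite convection-diffusion at high Péclet numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a two-level overlapping Schwarz preconditioner for the Dirichlet problem for $\operatorname{div}(-A\nabla u+\mathbf b u)=f$ in dimension $d\in\{2,3\}$, with no sign condition on $\operatorname{div}\mathbf b$. Such problems can be indefinite, and their solution operators can be exponentially large in the Péclet number. The coarse space is computed from local Dirichlet problems and approximates the nonnegative local solutions of the adjoint equation with a small relative error at every point. In the continuous setting we prove that, for any prescribed $\vartheta\in(0,1)$ and all $f\ge0$, the iterates satisfy $|u-u^{(k)}|\le\vartheta^k u$ pointwise, and that GMRES converges at least at the same rate. Neither the stability constant nor a smallness condition on the subdomains enters.

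On cubic subdomains with proportional oversampling and local Péclet number $\mathrm{Pe}$, it suffices to use $\mathrm{Pe}^{\alpha}$ coarse functions per subdomain, up to logarithms of $\mathrm{Pe}$ and of the number of subdomains. Here $\alpha=d-1$ for measurable coefficients of bounded contrast. For constant scalar diffusion, $\alpha=2(d-1)/3$ if $\mathbf b$ is Lipschitz and $\alpha=(d-1)/2$ if $\mathbf b\in C^{1,1}$. No coarse space gives the pointwise estimate with a smaller exponent. In a $C^{1,1}$ example, the MS-GFEM coarse space with a common eigenvalue threshold needs at least of order $\mathrm{Pe}^{d-1}$ functions to reduce the error by a fixed factor in one step.

## 1 Introduction

Convection-diffusion equations in conservation form govern carrier densities in semiconductors, stationary Fokker–Planck densities and tracers in converging flows. In these applications the velocity field has sinks. Mass collects there and escapes only by diffusing against the flow. The bilinear form is then indefinite, and both the solution operator and the range of values of the solution can be exponentially large in the Péclet number.

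The classical two-level Schwarz theory for indefinite problems assumes a sufficiently fine coarse grid [7]. Spectral coarse spaces such as GenEO [22] replace this grid by local eigenfunctions. Their analysis for indefinite problems [3] requires the subdomains and the eigenvalue tolerance to be small, the latter in terms of the global stability constant. Resolution conditions of the same kind appear in the theory of the multiscale spectral generalized finite element method (MS-GFEM) [1, 17]. The local rate of MS-GFEM has recently been sharpened for pure diffusion [14]. Péclet-independent approximation is known on flow-aligned tubes for coercive problems with a nonvanishing velocity [19]. Neither result covers flows with sinks.

Our starting point is the work of Holbach, Bastian and Scheichl [15], who use MS-GFEM as a two-level Schwarz preconditioner for convection-diffusion. They prove that the continuous iteration contracts for coercive problems. They also report good results for an indefinite problem and leave its theory open. This raises a basic question. Can a small, locally computed coarse space guarantee fast convergence when the global problem is exponentially ill-conditioned? A subdomain cannot know which of its exponentially small solution components carries the flux out of a distant sink.

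We answer this question affirmatively by measuring local errors relative to the size of each nonnegative solution at each point. The main contributions are:

1. a local approximation theorem for nonnegative solutions, with pointwise relative error $\tau$ and $O(\mathrm{Pe}^{\alpha}\log \mathrm{Pe}\,|\log\tau|^d)$ basis functions, where $\alpha\in[(d-1)/2,\,d-1]$ is determined by the coefficient assumptions of Section 2 (Theorem 3.3);
2. a two-level preconditioner for the continuous Dirichlet problem that converges pointwise at any prescribed rate, with a tolerance $\tau$ that is only polynomially small in $\mathrm{Pe}$ and the number of subdomains (Theorem 4.3);
3. a lower bound showing that every coarse space with this pointwise guarantee needs the same dimension in the worst case, up to logarithms (Theorem 5.1); and
4. an example in which one step of the method of [15] reduces the error by a fixed factor only if its threshold is exponentially small and its coarse dimension is at least $c\,\mathrm{Pe}^{d-1}$ (Theorem 5.2).

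Several earlier ideas are used. Approximation on nested domains comes from [1, 2], and the probabilistic view of Schwarz methods from [16]. Inverting a finite-rank model of the Schwarz iteration is the principle of Aitken–Schwarz methods [9]. Finite Markov chains are insensitive to relative perturbations that preserve row sums [18, 23], and this underlies accurate direct solvers [10, 12]. Lemma 4.2 is a continuous counterpart that can be iterated, proved with the truncation behind Doob's upcrossing inequality. Lemma 3.1 is related to the matrix Harnack inequality [13] and to semiconcavity in optimal control [8]. Positive low-rank approximations with relative error are known for the explicit Gaussian kernel [20].

Section 2 fixes the setting and collects the facts we cite. Section 3 constructs the local spaces, and Section 4 defines and analyzes the preconditioner. The two lower bounds are proved in Section 5.

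## 2 Governing equations

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. Let $\mathbf b\in L^\infty(\Omega;\mathbb R^d)$, and let $A$ be measurable and symmetric with eigenvalues in $[a_{\min},a_{\max}]\subset(0,\infty)$. Given $f\in L^2(\Omega)$, we seek $u^e\in H^1_0(\Omega)$ with

$$Lu^e:=\operatorname{div}(-A\nabla u^e+\mathbf b u^e)=f. \tag{2.1}$$

The adjoint operator is $L'v:=-\operatorname{div}(A\nabla v)-\mathbf b\cdot\nabla v$. We call a continuous weak solution of $L'v=0$ *harmonic*. In particular, constants are harmonic.

Write $Q(z,t)$ for the open cube with center $z$ and side length $2t$. The subdomains and oversampling domains are

$$\omega_j:=\Omega\cap Q(z_j,H),\qquad \omega_j^*:=\Omega\cap Q(z_j,H+\delta)\ne\Omega,\qquad j=1,\dots,M,$$

where $0<\delta\le\min\{H,\operatorname{diam}\Omega\}$. We fix Lipschitz functions $\chi_j\ge0$ on $\Omega$ with $\chi_j=0$ outside $\omega_j$ and $\sum_j\chi_j=1$.

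Let $\mathrm{Pe}\ge2$ and $s\in\{0\}\cup[1,2]$. The coefficients are assumed to satisfy the corresponding condition below.

**(A$_0$)** The field $\beta:=\mathbf b/a_{\min}$ satisfies $H|\beta|\le \mathrm{Pe}$.

**(A$_s$), $1\le s\le2$.** We have $A=aI$ with $a$ Lipschitz. Whenever the segment $[x-z,x+z]$ lies in $\Omega$, the field $\beta:=(\mathbf b+\nabla a)/a$ satisfies

$$H|\beta(x)|\le \mathrm{Pe},\qquad H|\beta(x+z)-\beta(x)|\le \mathrm{Pe}\,\frac{|z|}{H},$$

$$H|\beta(x+z)-2\beta(x)+\beta(x-z)|\le 2\,\mathrm{Pe}\Big(\frac{|z|}{H}\Big)^s.$$

Thus $s=1$ describes Lipschitz fields and $s=2$ describes $C^{1,1}$ fields. For $s\ge1$, harmonic functions solve $\Delta v+\beta\cdot\nabla v=0$. We set

$$\alpha:=\frac{2(d-1)}{2+s}.$$

Generic constants $c,C>0$ depend only on $\Omega$, on $H/\delta$ and, if $s=0$, on $a_{\max}/a_{\min}$. We write $X\simeq Y$ if $cY\le X\le CY$.

We use three standard facts.

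**(F1) Solvability** [11, Chapter 8]. Let $D$ be $\Omega$ or its intersection with a cube. Then $L,L'\colon H^1_0(D)\to H^{-1}(D)$ are isomorphisms with order-preserving inverses. The weak and strong maximum principles hold for $L'$, and $(L')^{-1}$ maps bounded functions to functions in $C(\overline D)$ that vanish on $\partial D$. Since $D$ has exterior cones, continuous boundary data $g$ have a unique harmonic extension $x\mapsto\int g\,d\mu_D^x$, where $\mu^x_D$ is a probability measure on $\partial D$. For bounded Borel data this integral is harmonic and attains $g$ at its points of continuity.

**(F2) Interior and boundary Harnack principle** [4]. There are constants $K_0,\eta_0$ with the following property. Let $y\in\Omega$, $\eta\le\eta_0$ and $\eta|\beta|\le1$. If $u,v\ge0$ are harmonic in $\Omega\cap B(y,K_0\eta)$ and vanish continuously on $\partial\Omega\cap B(y,K_0\eta)$, then

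$$u(x)v(x')\le C\,u(x')v(x)\qquad\text{for }x,x'\in\Omega\cap B(y,\eta).$$

The result in [4] concerns symmetric operators without drift. It applies because $(x,t)\mapsto u(x)$ solves the drift-free equation with matrix $\left(\begin{smallmatrix}\hat A&t\beta\\ t\beta^{\mathsf T}&C'\end{smallmatrix}\right)$, where $\hat A=A/a_{\min}$ for $s=0$ and $\hat A=I$ otherwise. For a large constant $C'$, this matrix is uniformly elliptic on $|t|\le K_0\eta$.

**(F3) Flat boundaries** [11, Theorem 8.20], [21]. Let $u\ge0$ solve $\Delta u+\beta\cdot\nabla u+c_0u=0$ with $\eta|\beta|\le1$ and $\eta^2|c_0|\le d$. The interior Harnack inequality holds on balls of radius at most $\eta$. If the equation holds in a half-ball of radius $4\eta$ and $u$ vanishes on its flat part $\Gamma$, then

$$\sup\frac{u}{\operatorname{dist}(\cdot,\Gamma)}\le C\inf \frac{u}{\operatorname{dist}(\cdot,\Gamma)}$$

on the concentric half-ball of radius $2\eta$. These constants depend only on $d$. The zero-order term is reduced to a drift by considering $u(x)e^{t/\eta}$.

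Let $L_j$ and $L_j'$ denote the Dirichlet operators on $\omega_j^*$, and put $G:=(L')^{-1}$ and $G_j:=(L_j')^{-1}$. For a bounded Borel function $v$ on $\Omega$, define

$$T_jv(x):=\int_{\Omega\cap\partial\omega_j^*}v\,d\mu^x_{\omega_j^*}\quad(x\in\omega_j^*),\qquad p_j:=T_j1.$$

Every component of $\omega_j^*$ has a boundary point in $\Omega$, so $0<p_j\le1$ in $\omega_j^*$. For $v\in H^1_0(\Omega)\cap C(\overline\Omega)$ we have

$$T_jv=v-G_jL'v\quad\text{in }\omega_j^*. \tag{2.2}$$

This formula also defines $T_j$ on all of $H^1_0(\Omega)$.

## 3 Local approximation of nonnegative solutions

For a cube $Q$, let $\mathcal C(Q)$ be the cone of nonnegative harmonic functions in $\Omega\cap Q$ that vanish continuously on $Q\cap\partial\Omega$. Put $\mathcal C_j:=\mathcal C(Q(z_j,H+\delta))$, so that $T_jv\in\mathcal C_j$ for $v\ge0$.

A function in $\mathcal C_j$ can change by a constant factor over the distance $H/\mathrm{Pe}$. The first lemma shows that, for $s\ge1$, its logarithm is convex up to a bounded error over much longer distances. We state it in dimensionless form.

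**Lemma 3.1 (Three-point inequality).** *Let $s\in[1,2]$, $P\ge1$, $\eta:=1/P$ and $\eta\le r\le r_*:=P^{(s-2)/(s+2)}$. Let $U$ be $\mathbb R^d$, or an open half-space containing $x_0$ with $\operatorname{dist}(x_0,\partial U)=\eta$. Let $u\ge0$ solve $\Delta u+\beta\cdot\nabla u+c_0u=0$ in $U\cap B(x_0,10r)$ and vanish continuously on $\partial U$. Assume that $|c_0|\le dP$ and*

$$|\beta|\le P,\quad|\beta(x+z)-\beta(x)|\le P|z|,\quad|\beta(x+z)-2\beta(x)+\beta(x-z)|\le2P|z|^s. \tag{3.1}$$

*Then, with $C$ depending only on $d$,*

$$u(x_0)^2\le C\,u(x_0+z)\,u(x_0-z)$$

*for all $|z|\le\sqrt{\eta r}$, where $z$ is parallel to $\partial U$ in the half-space case.*

*Proof.* We may assume $u(x_0)=1$, so that $u>0$. The restrictions on $r$ and $z$ give

$$|z|\le r\le1,\qquad rP|z|^s\le1. \tag{3.2}$$

Put $\sigma:=Pr\ge1$ and $\gamma:=1/(2\sigma)$. By (F3) and a chain of $O(\sigma)$ balls, $u\le e^{C_1\sigma}$ in $U\cap Q(x_0,2r)$. Set

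$$C_2:=C_1+1+\log(4d),\qquad C_3:=C_2^2+C_2+d,\qquad t_0:=\frac{r}{C_3P}.$$

We construct two supersolutions of $\mathcal P:=\partial_t-\Delta-\beta\cdot\nabla-c_0$ on $[0,t_0]\times D$, where $D:=U\cap Q(x_0,r)$.

For a function $g$, let $\bar g$ and $\hat g$ be the half-sum and the half-difference of $g(x+tz/t_0)$ and $g(x-tz/t_0)$. The function $w:=\log u$ solves $-\Delta w=|\nabla w|^2+\beta\cdot\nabla w+c_0$. With $q:=\nabla\hat w$, it follows that

$$\partial_t\bar w=\frac{z}{t_0}\cdot q,\qquad-\Delta\bar w=|\nabla\bar w|^2+|q|^2+\bar\beta\cdot\nabla\bar w+\hat\beta\cdot q+\bar c_0.$$

Hence $F:=\exp\big((1-\gamma)\bar w+C_4t/t_0\big)$ satisfies

$$\begin{aligned}\frac{\mathcal PF}{F}&=\frac{C_4}{t_0}+(1-\gamma)\Big[|q|^2+\Big(\frac z{t_0}+\hat\beta\Big)\cdot q+\gamma|\nabla\bar w|^2+(\bar\beta-\beta)\cdot\nabla\bar w+\bar c_0\Big]-c_0\\&\ge\frac{C_4}{t_0}-\frac{|z|^2}{2t_0^2}-\frac{|\hat\beta|^2}{2}-\frac{|\bar\beta-\beta|^2}{4\gamma}-2dP.\end{aligned}$$

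By (3.1) and (3.2),

$$\frac{|z|^2}{t_0}\le C_3,\qquad t_0|\hat\beta|^2\le r^2\le1,\qquad \frac{t_0|\bar\beta-\beta|^2}{4\gamma}\le\frac{(rP|z|^s)^2}2\le\frac12,\qquad t_0P\le1.$$

Thus $\mathcal PF\ge0$ for $C_4:=C_3+2d+1$. Moreover, $u\le e^{C_1/2}u^{1-\gamma}=e^{C_1/2}F(0,\cdot)$ in $D$.

The second supersolution is

$$\Psi(t,x):=e^{C_1\sigma}\sum_{i=1}^d\sum_\pm\exp\Big(C_2P\big(\pm(x-x_0)_i-r\big)+C_3P^2t\Big).$$

The choice of $C_3$ gives $\mathcal P\Psi\ge0$. We have $\Psi>e^{C_1\sigma}$ on $\partial Q(x_0,r)$ and $\Psi(t_0,x_0)=2d(4d)^{-\sigma}\le1/2$.

Consequently, $V:=u-e^{C_1/2}F-\Psi$ satisfies $\mathcal PV\le0$ and is negative on the parabolic boundary. Its positive part is supported away from $\partial D$, where $u$ and $w$ lie in $W^{2,p}$ for all finite $p$. Testing with $V_+$ and using Gronwall's lemma gives $V\le0$. At $(t_0,x_0)$ this reads

$$\tfrac12\le e^{C_1/2+C_4}\big(u(x_0+z)u(x_0-z)\big)^{(1-\gamma)/2}.$$

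The claim follows because $(1-\gamma)/2\in[1/4,1/2]$. ∎

Now fix $j$ and an integer $m\ge1$. Place the origin at $z_j$ and measure lengths in units of $\delta/(3m)$. Write $Q_t:=Q(0,t)$ and $D_t:=\Omega\cap Q_t$. Then $\omega_j=D_{R_0}$ and $\omega_j^*=D_{R_0+3m}$, where $R_0:=3mH/\delta$. Put

$$P:=K\,\mathrm{Pe},\qquad\eta:=1/P,\qquad r_*:=P^{(s-2)/(s+2)},$$

where $K\ge\max\{100,2K_0,\operatorname{diam}\Omega/\eta_0\}$ is a fixed constant. In these units (F2) holds at scale $\eta$, and (3.1) holds if $s\ge1$. For $s=0$ we have $r_*=\eta$.

The next lemma captures a fixed fraction of every nonnegative solution by a quadrature rule for its Poisson integral.

**Lemma 3.2 (Approximation across one layer).** *There is a constant $\theta\in(0,1)$, independent of $m$ and $\mathrm{Pe}$, with the following property. For $R_0\le R\le R_0+3m-3$, there are at most $Cm^{d-1}P^\alpha\log P$ points $y_k\in D_{R+3}$ and functions $\varphi_k\in\mathcal C(Q_{R+1})$ such that*

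$$\theta u\le\sum_ku(y_k)\varphi_k\le u\quad\text{in }D_R,\qquad\text{for all }u\in\mathcal C(Q_{R+3}).$$

*Proof. Step 1: choice of a surface and a net.* Let $\Sigma$ be the union of $\partial\Omega$ and the hyperplanes $\{x_i=\pm x_k\}$, $i\ne k$. It contains the edges of all the cubes $Q_t$ (the corners if $d=2$). Define

$$\rho:=\min\{1,\operatorname{dist}(\cdot,\Sigma)\},\qquad r:=\min\{r_*,\max\{\rho/K,\eta\}\},\qquad\ell:=\sqrt{\eta r}.$$

Then $\eta\le\ell\le r\le1/K$, and $\ell$ has Lipschitz constant at most $1/200$.

Since $\Omega$ is Lipschitz, the part of the shell $Q_{R+2}\setminus Q_{R+1}$ where $\rho\le\epsilon$ has volume at most $Cm^{d-1}\epsilon$. Also $(\eta r_*)^{(1-d)/2}=P^\alpha\ge P^{(d-1)/2}$. Using $d\le3$, we obtain

$$\int_{Q_{R+2}\setminus Q_{R+1}}\ell^{1-d}\le Cm^{d-1}\Big(P^\alpha+P^{(d-1)/2}\int_0^1\max\{\epsilon,\eta\}^{(1-d)/2}d\epsilon\Big)\le Cm^{d-1}P^\alpha\log P.$$

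Choose $t\in(R+1,R+2)$ such that $\int_{\partial Q_t}\ell^{1-d}\,dS$ obeys the same bound. Put $\Gamma:=\Omega\cap\partial Q_t$ and $\mu^x:=\mu^x_{D_t}$.

Let $Y\subset\Gamma$ be a maximal set for which the balls $B(y,\ell(y)/10)$ are disjoint. By the Lipschitz bound on $\ell$, the balls $B(y,\ell(y)/4)$ cover $\Gamma$, the balls $B(y,\ell(y))$ have bounded overlap, and $\#Y\le C\int_{\partial Q_t}\ell^{1-d}\,dS$.

For each $y\in Y$ we will find at most $2^{d-1}$ nodes $v\in\Gamma$ and functions $\varphi_v\in\mathcal C(Q_t)$ such that

$$c\int_{\Gamma\cap B(y,\ell(y)/4)}u\,d\mu^x\le\sum_vu(v)\varphi_v(x)\le C\int_{\Gamma\cap B(y,\ell(y))}u\,d\mu^x \tag{3.3}$$

for all $x\in D_R$ and $u\in\mathcal C(Q_{R+3})$. Since $u(x)=\int_\Gamma u\,d\mu^x$, the lemma follows by summing over $Y$ and dividing the $\varphi_v$ by a constant.

*Step 2: the case $s=0$ or $\rho(y)<K\eta$.* Here $\ell(y)=\eta$. Take the single node $y$ and set

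$$\varphi_y(x):=\frac1{p_j(y)}\int_{\Gamma\cap B(y,\eta)}p_j\,d\mu^x.$$

By (F2), $u\simeq u(y)p_j/p_j(y)$ on $\Gamma\cap B(y,\eta)$, which gives (3.3).

*Step 3: the case $s\ge1$ and $\rho(y)\ge K\eta$.* Write $r=r(y)$ and $\ell=\ell(y)$. Since $Kr\le\rho(y)$, the ball $B(y,Kr)$ lies in $D_{R+3}\setminus Q_R$, and its intersection with $D_t$ is a half-ball. Let $\nu$ be the inner normal of the flat part.

Fix $x\in D_R$, and let $h\ge0$ be the Green's function of $-\Delta-\beta\cdot\nabla$ in $D_t$ with first argument $x$. In the half-ball it solves

$$\Delta h-\beta\cdot\nabla h-(\operatorname{div}\beta)h=0,\qquad|\operatorname{div}\beta|\le dP.$$

It vanishes on the flat part and is $C^1$ up to it. By Green's formula, $d\mu^x=\kappa\,dS$ there, with $\kappa:=\partial_\nu h$. For $\xi\in\Gamma\cap B(y,2\ell)$, (F3) gives

$$\kappa(\xi')\simeq\eta^{-1}h(\xi+\eta\nu)\qquad\text{for all }\xi'\in\Gamma\cap B(\xi,\eta). \tag{3.4}$$

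Apply Lemma 3.1 to $h$ at $\xi+\eta\nu$ and to $u$ at $\xi$. Together with (3.4), this shows that the continuous function $g:=\kappa u\ge0$ satisfies

$$g(\xi)^2\le C\,g(\xi+z)g(\xi-z) \tag{3.5}$$

for $\xi\in\Gamma\cap B(y,\ell)$ and tangential $z$ with $|z|\le\ell$.

Let $S\subset\Gamma$ be a closed $(d-1)$-dimensional cube with center $y$ and side length $\ell/2$. Its vertices $v$ are our nodes, and

$$\varphi_v(x):=(\ell/\eta)^{d-1}\mu^x\big(\Gamma\cap B(v,\eta)\big).$$

By (3.4), $u(v)\varphi_v(x)\simeq\ell^{d-1}g(v)$. By (3.5), $g(v)\le C\big(g(v+z)+g(v-z)\big)$. Averaging over tangential $|z|\le\ell/2$ proves the upper bound in (3.3).

For the lower bound, consider a closed segment in $S$. Let $\xi$ maximize $g$ on it, and let $e$ be the endpoint nearest to $\xi$. The point $2\xi-e$ lies on the segment, so (3.5) gives $g(\xi)^2\le Cg(e)g(\xi)$. Hence $g(\xi)\le Cg(e)$. Using this once in each edge direction gives $\max_Sg\le C\sum_vg(v)$. Since $S\supset\Gamma\cap B(y,\ell/4)$, the lower bound follows. ∎

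The remainder in Lemma 3.2 is again a nonnegative solution, so the lemma can be iterated.

**Theorem 3.3 (Local approximation with relative error).** *Assume (A$_s$), and let $0<\tau\le1/2$. For each $j$ there is a linear map*

$$\Pi_ju=\sum_{k=1}^{n_j}e_{j,k}(u)\,\varphi_{j,k},\qquad n_j\le C\,\mathrm{Pe}^\alpha\log(\mathrm{Pe})\,|\log\tau|^d,$$

*such that*

$$(1-\tau)u\le\Pi_ju\le u\quad\text{in }\omega_j,\qquad\text{for all }u\in\mathcal C_j. \tag{3.6}$$

*The functions $\varphi_{j,k}$ belong to $\mathcal C(Q(z_j,H'))$ for some $H'>H$. Each $e_{j,k}$ is a finite linear combination of point evaluations in $\omega_j^*$ and is nonnegative on $\mathcal C_j$. The construction uses the coefficients only in $\omega_j^*$.*

*Proof.* Take $m:=\lceil|\log\tau|/\theta\rceil$ and $u_0:=u$. For $i=1,\dots,m$, apply Lemma 3.2 with $R=R_0+3(m-i)$ and set

$$u_i:=u_{i-1}-\sum_ku_{i-1}(y_k)\varphi_k\quad\text{in }D_R.$$

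By induction, $u_i\in\mathcal C(Q_R)$ and $u_i\le(1-\theta)^iu$. Thus $\Pi_ju:=u-u_m$ satisfies (3.6). Its coefficients $u_{i-1}(y_k)$ are nonnegative and are linear combinations of point values of $u$. The number of terms is at most $Cm^dP^\alpha\log P$. ∎

**Remark 3.4.** Each basis function solves one local Dirichlet problem with explicit nonnegative data, so no eigenproblem is involved. Applied to the Green's function with its pole outside $\overline{\omega_j^*}$, the theorem gives a separable approximation with nonnegative factors and pointwise relative error $\tau$.

## 4 Two-level Schwarz preconditioner

We first treat the adjoint problem and then transpose. By (2.2), the one-level restricted additive Schwarz method [6] for $L'$ has the error operator

$$I-\sum_j\chi_jG_jL'=\sum_j\chi_jT_j=:T.$$

On bounded functions, $T$ is order preserving and $T1\le1$. We approximate it by the finite-rank operator

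$$\widetilde T:=\sum_j\chi_j\widetilde T_j,\qquad\widetilde T_jv:=\frac{p_j}{\Pi_jp_j}\,\Pi_jT_jv\quad\text{in }\omega_j.$$

The normalization makes $\widetilde T_j$ exact on constants. For $v\ge0$, (3.6) gives $(1-\tau)T_jv\le\widetilde T_jv\le(1-\tau)^{-1}T_jv$. Hence $E_j:=T_j-\widetilde T_j$ satisfies

$$E_j1=0,\qquad|E_jv|\le2\tau\,T_j|v|\quad\text{in }\omega_j \tag{4.1}$$

for all bounded $v$. We put $E:=T-\widetilde T=\sum_j\chi_jE_j$.

Collecting the pairs $(j,k)$ in a single index $i$, we can write $\widetilde Tv=\sum_i\pi_i(v)\psi_i$, where

$$\psi_{j,k}:=\chi_j\frac{p_j}{\Pi_jp_j}\varphi_{j,k},\qquad\pi_{j,k}(v):=e_{j,k}(T_jv).$$

Terms with $e_{j,k}(p_j)=0$ vanish by positivity and are omitted. For the other terms, $\varphi_{j,k}/\Pi_jp_j$ and $p_j/\Pi_jp_j$ are bounded. The Caccioppoli inequality and the quotient rule then give $\psi_i\in H^1_0(\Omega)\cap C(\overline\Omega)$. Local boundedness of harmonic functions gives $\pi_i\in H^{-1}(\Omega)$.

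The functions $\psi_i$ span the coarse space. The coarse matrix

$$\mathbf Z:=\mathbf I-\big(\pi_i(\psi_l)\big)_{i,l}$$

couples only neighboring subdomains. If it is nonsingular, then $(I-\widetilde T)^{-1}v=v+\sum_{i,l}\psi_i(\mathbf Z^{-1})_{il}\pi_l(v)$. The preconditioner for $L'$ is then

$$\mathcal M':=(I-\widetilde T)^{-1}\sum_j\chi_jG_j.$$

Its transpose $\mathcal M\colon H^{-1}(\Omega)\to H^1_0(\Omega)$ is our preconditioner for $L$. Applying it to a residual $r$ takes one coarse solve and one solve per subdomain:

$$\mathbf Z^{\mathsf T}\mathbf c=\big(\langle r,\psi_i\rangle\big)_i,\qquad\mathcal Mr=\sum_jL_j^{-1}\Big[\chi_j\Big(r+\sum_ic_i\pi_i\Big)\Big].$$

Local solutions are extended by zero. The iteration is

$$u^{(0)}:=0,\qquad u^{(k+1)}:=u^{(k)}+\mathcal M(f-Lu^{(k)}). \tag{4.2}$$

### 4.1 Convergence of the iteration

**Lemma 4.1 (One-level resolvent).** *The series $W:=\sum_{k\ge0}T^k=(I-T)^{-1}$ converges in operator norm on the bounded Borel functions. In particular, $W$ is order preserving.*

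*Proof.* Put $w:=1+G1$. By (2.2),

$$(I-T)w=\sum_j\chi_j(1-p_j+G_j1).$$

The function $1-p_j+G_j1$ is continuous on $\overline{\omega_j}$. It equals $1$ on $\partial\Omega$ and is positive elsewhere. So $(I-T)w$ has a positive lower bound, and $Tw\le(1-\epsilon)w$ for some $\epsilon>0$. Since $w\ge1$ is bounded, $\|T^k\|$ decays geometrically. ∎

The norm of $W$ can be exponentially large. The next estimate does not involve it.

**Lemma 4.2 (Propagation of local errors).** *Let $g\ge0$ be bounded with $Tg\le g$. Then*

$$W|Eg|\le C_*\,\tau M\,\mathrm{Pe}^d\,g\quad\text{in }\Omega,$$

*where $C_*\ge1$ is a generic constant.*

*Proof.* Let $\eta:=\delta/(K\,\mathrm{Pe})$, in the original units. Cover each $\omega_j$ by at most $C\,\mathrm{Pe}^d$ balls $B=B(y,\eta)$ with $y\in\omega_j$. On each of them, (F2) applies to the functions in $\mathcal C_j$.

Fix a pair $(j,B)$ and set

$$t:=\frac{T_jg(y)}{p_j(y)}\ge0,\qquad v_\pm:=T_j(g-t)_\pm\in\mathcal C_j.$$

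The choice of $t$ gives $v_+(y)=v_-(y)$. Comparing both functions with $p_j$ by (F2), we find $v_+\simeq v_-$ in $\Omega\cap B$. By (4.1),

$$|E_jg|=|E_j(g-t)|\le2\tau(v_++v_-)\le C\tau\min\{v_+,v_-\}\quad\text{in }\omega_j\cap B. \tag{4.3}$$

Now consider the truncation

$$g_t:=\min\{g,t\}=g-(g-t)_+=t-(g-t)_-.$$

At a point where $g\le t$, the first representation gives

$$(I-T)g_t=g-Tg+T(g-t)_+\ge\chi_jv_+.$$

At a point where $g>t$, the second gives

$$(I-T)g_t=t(1-T1)+T(g-t)_-\ge\chi_jv_-.$$

Together with (4.3), this proves $\chi_j1_B|E_jg|\le C\tau(I-T)g_t$ everywhere in $\Omega$. Applying $W$ yields

$$W\big(\chi_j1_B|E_jg|\big)\le C\tau g_t\le C\tau g.$$

It remains to sum over the at most $CM\,\mathrm{Pe}^d$ pairs $(j,B)$. ∎

**Theorem 4.3 (Pointwise convergence).** *Assume (A$_s$) for some $s\in\{0\}\cup[1,2]$. Let $\vartheta\in(0,1)$ and choose $\tau:=\vartheta/(2C_*M\,\mathrm{Pe}^d)$. Then the local dimensions satisfy*

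$$n_j\le C\,\mathrm{Pe}^{\alpha}\,\log(\mathrm{Pe})\,\log^d(M\,\mathrm{Pe}/\vartheta), \tag{4.4}$$

*and $\mathbf Z$ is a nonsingular M-matrix. For every $f\in L^2(\Omega)$, the iterates (4.2) satisfy*

$$|u^e-u^{(k)}|\le\vartheta^k\,L^{-1}|f|\quad\text{a.e. in }\Omega,\qquad k=0,1,\dots \tag{4.5}$$

*In particular, $|u^e-u^{(k)}|\le\vartheta^ku^e$ if $f\ge0$.*

*Proof.* The bound (4.4) follows from Theorem 3.3.

For bounded $v$, define the function $[v]:=W|(I-T)v|$. This map is subadditive, and $|v|\le[v]\le2\|W\|\,\|v\|_\infty$. With $r:=(I-T)v$, the functions $g_\pm:=Wr_\pm$ satisfy the hypotheses of Lemma 4.2. Moreover, $v=g_+-g_-$ and $[v]=g_++g_-$. Therefore

$$[WEv]=W|Ev|\le\tfrac\vartheta2\,[v]. \tag{4.6}$$

Since $v\mapsto\sup[v]$ is equivalent to the supremum norm, $I+WE$ is invertible by a Neumann series. So is

$$I-\widetilde T=(I-T)(I+WE).$$

The nonnegative matrix $(\pi_i(\psi_l))$ has the same nonzero eigenvalues as $\widetilde T$. Its Perron root is at most $\|\widetilde T1\|_\infty\le1$, and we have just shown that it is not $1$. Hence $\mathbf Z$ is a nonsingular M-matrix.

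The error operator of the adjoint iteration preserves $H^1_0(\Omega)\cap C(\overline\Omega)$. On this space it equals

$$\mathcal E:=I-\mathcal M'L'=I-(I+WE)^{-1}=-\sum_{i\ge1}(-WE)^i.$$

By (4.6), $[\mathcal Ev]\le\vartheta[v]$. For bounded $g$ we have $(I-T)Gg=\sum_j\chi_jG_jg$, and therefore

$$[Gg]\le W\sum_j\chi_jG_j|g|=G|g|.$$

It follows that

$$|\mathcal E^kGg|\le\vartheta^kG|g|. \tag{4.7}$$

Finally, $u^e-u^{(k)}=(I-\mathcal ML)^kL^{-1}f$. The transpose of this operator is $G(I-L'\mathcal M')^k=\mathcal E^kG$. Hence

$$\Big|\int_\Omega(u^e-u^{(k)})\,g\Big|=\Big|\int_\Omega f\,\mathcal E^kGg\Big|\le\vartheta^k\int_\Omega|f|\,G|g|=\vartheta^k\int_\Omega|g|\,L^{-1}|f|.$$

Since $g$ is an arbitrary bounded function, (4.5) follows. ∎

**Corollary 4.4 (GMRES).** *In the setting of Theorem 4.3, let $f\ge0$. Apply GMRES in the $L^2$ inner product to $\mathcal MLu=\mathcal Mf$, starting from zero. Its iterates $v^{(k)}$ satisfy*

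$$\|\mathcal M(f-Lv^{(k)})\|_{L^2}\le\frac{1+\vartheta}{1-\vartheta}\,\vartheta^k\,\|\mathcal Mf\|_{L^2}.$$

*Proof.* The iterate $u^{(k)}$ lies in the $k$-th Krylov space. Its preconditioned residual is $u^{(k+1)}-u^{(k)}$, which is bounded in modulus by $(1+\vartheta)\vartheta^ku^e$. On the other hand, $\mathcal Mf=u^{(1)}\ge(1-\vartheta)u^e$. ∎

**Remark 4.5.** Estimate (4.7) is the corresponding convergence result for the non-conservative equation $L'v=g$. If $f$ changes sign, the bound in (4.5) is the largest change of $u^e$ that a pointwise relative perturbation of $f$ of size $\vartheta^k$ can cause.

## 5 Lower bounds

### 5.1 Sharpness with respect to the Péclet number and the number of subdomains

Let $\Omega=(0,1)^d$ be divided into $M=m^d$ equal cubes with centers $z_j$, where $m\ge7$. Take $H=3/(4m)$ and $\delta=1/(4m)$.

By a *two-level operator of coarse dimension $n$* we mean a sum $\mathcal M_1+\mathcal M_0$ of linear operators on $L^2(\Omega)$ with two properties. The rank of $\mathcal M_0$ is at most $n$, and $\mathcal M_1f$ vanishes outside the union of those $\omega_j^*$ that meet $\operatorname{supp}f$. This includes additive and hybrid Schwarz methods with arbitrary local solvers and arbitrary, even global, coarse trial and test spaces.

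**Theorem 5.1 (Sharpness of the exponent).** *Let $s\in\{0\}\cup[1,2]$ and $\vartheta\in(0,1)$. For all $\mathrm{Pe}\ge \mathrm{Pe}_0(s,\vartheta)$ and $m\ge7$, there are coefficients satisfying (A$_s$), with $a_{\max}/a_{\min}\le2$, for which the following holds. If a two-level operator $\mathcal M$ of coarse dimension $n$ satisfies*

$$|L^{-1}f-\mathcal Mf|\le\vartheta L^{-1}f\qquad\text{for all }f\ge0, \tag{5.1}$$

*then $n\ge c\,M\,\mathrm{Pe}^\alpha(\log \mathrm{Pe})^{-3\alpha/2}$.*

*Proof.* Rescale to $\Omega=(0,m)^d$ and write $x=(x_1,x')$. We build narrow channels along which mass travels upstream almost independently.

*Step 1: the coefficients.* Fix $\gamma>0$ with $(1+\vartheta)/(e^{7\gamma}-1)<1-\vartheta$. Put

$$\kappa:=\mathrm{Pe}/2,\qquad J:=3\log\kappa,\qquad\ell:=(J^3/\kappa^2)^{1/(2+s)},$$

$$\phi(x'):=\exp\Big(J\sum_{i=2}^d\cos(x_i/\ell)\Big),\qquad\sigma(x'):=\frac{\gamma\kappa+\Delta\phi/\phi}{\kappa^2}.$$

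Since $J^2/(\ell\kappa)^2=\ell^s/J$, we have $\sigma\to0$ uniformly as $\kappa\to\infty$, and $|\nabla^i\sigma|\le C\ell^{s-i}/J$ for $i=1,2$. Choose

$$\begin{aligned}A&=\operatorname{diag}(1-\sigma,1,\dots,1),&\mathbf b&=-\kappa\mathbf e_1&&\text{if }s=0,\\A&=I,&\mathbf b&=-\kappa(1+\sigma)\mathbf e_1&&\text{if }s\ge1.\end{aligned}$$

For $s\ge1$, the second differences of $\sigma$ are bounded by

$$CJ^{-1}\min\{\ell^{s-2}|z|^2,\ell^{s-1}|z|\}\le CJ^{-1}|z|^s.$$

Thus (A$_s$) holds in both cases once $\kappa$ is large.

*Step 2: a change of unknown.* Let $h:=e^{\kappa x_1}\phi$. In both cases $L'h=\gamma\kappa h$, and so $L'(hv)=\kappa h(\gamma-\mathcal A)v$ with

$$\mathcal A:=\kappa^{-1}\big(A:\nabla^2+2\nabla\log\phi\cdot\nabla\big)+\big(1+O(\sigma)\big)\partial_1.$$

Let $X_t$ be the diffusion generated by $\mathcal A$, and let $t_\Omega$ be its exit time from $\Omega$. For $Y\subset\Omega$, the Feynman–Kac formula gives

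$$g_Y(x):=\frac{\kappa\,G(h1_Y)(x)}{h(x)}=\mathbb E_x\int_0^{t_\Omega}e^{-\gamma t}1_Y(X_t)\,dt.$$

Consider the pairs $a=(k,y')$ with an integer $0\le k\le m/7-1$ and $y'\in2\pi\ell\,\mathbb Z^{d-1}\cap[1,m-1]^{d-1}$. Their number is $N\ge cM\ell^{1-d}$. Define points and disjoint target sets by

$$x_a:=(7k+1,y'),\qquad Y_a:=(7k+4,7k+5)\times\{|x'-y'|_\infty<\pi\ell/2\}.$$

*Step 3: the process stays in its channel.* For $i\ge2$, the function $F:=\exp(-J\cos(x_i/\ell))$ satisfies

$$\mathcal AF=\frac{J\cos(x_i/\ell)-J^2\sin^2(x_i/\ell)}{\kappa\ell^2}\,F.$$

The right-hand side can be positive only where $\cos(x_i/\ell)>1-1/J$. Since $\ell\ge1/\kappa$, we get $\mathcal AF\le Je^{1-J}/(\kappa\ell^2)\le eJ\kappa^{-2}$. Moreover, $F(x_a)=\kappa^{-3}$, whereas $F=1$ on the walls $|x_i-y_i|=\pi\ell/2$.

By Dynkin's formula, the probability that the process started at $x_a$ reaches a wall within a fixed time tends to zero as $\kappa\to\infty$. Its first coordinate converges in probability to $7k+1+t$, uniformly on bounded time intervals. Therefore, uniformly in $a$ and $m$,

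$$g_{Y_a}(x_a)=g_0+o(1),\qquad\sum_{a'\ne a}g_{Y_{a'}}(x_a)\le\frac{g_0}{e^{7\gamma}-1}+o(1),\qquad g_0:=\int_3^4e^{-\gamma t}dt.$$

*Step 4: the rank bound.* Fix a large $\kappa$. Choose $f_a\ge0$ with $\int hf_a=\kappa$, supported in a small neighborhood of $x_a$. By continuity, the numbers

$$\Gamma_{aa'}:=\int_{Y_{a'}}h\,L^{-1}f_a=\kappa^{-1}\int_\Omega hf_a\,g_{Y_{a'}}$$

can be made arbitrarily close to $g_{Y_{a'}}(x_a)$. By the choice of $\gamma$, we may thus assume

$$(1-\vartheta)\Gamma_{aa}>(1+\vartheta)\sum_{a'\ne a}\Gamma_{aa'}.$$

By (5.1), the $N\times N$ matrix with entries $\int_{Y_{a'}}h\,\mathcal Mf_a$ is strictly diagonally dominant and hence nonsingular. The $x_1$-distance between $\operatorname{supp}f_a$ and any $Y_{a'}$ exceeds $2$, which bounds the side length of each $\omega_j^*$. So $\mathcal M_1$ does not contribute to this matrix. It follows that $n\ge N\ge cM\ell^{1-d}$, which is the claim. ∎

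### 5.2 Eigenvalue thresholds in the presence of a sink

We recall the method of [15] for $A=I$. On the space of $\varphi\in H^1(\omega_j^*)$ with $L\varphi=0$ and $\varphi=0$ on $\partial\Omega$, one computes the eigenpairs of the Rayleigh quotient

$$\|\nabla(\chi_j\varphi)\|^2_{L^2(\omega_j)}\big/\|\nabla\varphi\|^2_{L^2(\omega_j^*)}. \tag{5.2}$$

The coarse space $S$ is spanned by the products $\chi_j\varphi$ whose eigenvalue exceeds a common threshold $\lambda_{\max}$. The first iterate from zero is the function $u^G\in\sum_j\chi_jL_j^{-1}f+S$ whose residual is orthogonal to $S$.

Let $\Omega=(-10,6)\times(-10,10)^{d-1}$, with the subdomains

$$\omega_1=\{x_1<3\},\quad\omega_1^*=\{x_1<4\},\quad\omega_2=\{x_1>2\},\quad\omega_2^*=\{x_1>1\}$$

and a fixed partition of unity. These are truncated cubes with $H=20$ and $\delta=1$. Let $A=I$ and $f=1_{B(0,1)}$, and consider the two fields $\mathbf b^{(i)}:=-P\nabla\Phi_i$, where

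$$\Phi_0:=\tfrac12|x|^2,\qquad\Phi_1:=\tfrac12|x|^2+\tfrac14(x_1-4)_+^3.$$

Both satisfy (A$_2$) with $\mathrm{Pe}=CP$. For fixed $\vartheta$, Theorem 4.3 therefore gives relative error at most $\vartheta$ in one step with $O(P^{(d-1)/2}\log^{d+1}P)$ coarse functions.

**Theorem 5.2 (Cost of a common threshold).** *Let $P$ be sufficiently large, and let $\|\cdot\|$ be the $L^2$ norm or the energy norm $\|\nabla\cdot\|_{L^2}$.*

*(i) Suppose $\lambda_{\max}\ge e^{-P/2}$. Then either the coarse problem is singular, or $\|u^e-u^G\|\ge(1-e^{-P/2})\|u^e\|$ for at least one of the two fields.*

*(ii) Suppose $\lambda_{\max}<e^{-P/2}$. Then $\dim S\ge cP^{d-1}$ for both fields.*

*Proof.* (i) We first show that $\omega_2$ contributes no coarse function. Let $\varphi$ be admissible in (5.2) for $j=2$, and put $\zeta:=e^{P(x_1-1)/2}\min\{1,P(x_1-1)\}$. Testing $L\varphi=0$ with $\zeta^2\varphi$ gives

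$$\int_{\omega_2^*}|\nabla(\zeta\varphi)|^2=\int_{\omega_2^*}\Big(\zeta'^2+\zeta\zeta'\,\mathbf b\cdot\mathbf e_1-\tfrac12\zeta^2\operatorname{div}\mathbf b\Big)\varphi^2.$$

In $\omega_2^*$ we have $\mathbf b\cdot\mathbf e_1\le-P$ and $|\operatorname{div}\mathbf b|\le CP$. The bracket is therefore negative for $x_1>1+1/P$ and at most $CP^2$ elsewhere. Since $\|\chi_2/\zeta\|_{W^{1,\infty}}\le CPe^{-P/2}$, Friedrichs' inequality bounds (5.2) by $CP^4e^{-P}<e^{-P/2}$.

Moreover, $f=0$ in $\omega_2^*$, and the two fields agree in $\omega_1^*$. Hence they have the same coarse problem and, if it is nonsingular, the same $u^G$.

We now compare the exact solutions $u_0^e,u_1^e\ge0$. They satisfy $\|u_i^e\|_{L^1}=\int fw_i$, where $w_i:=G1$ for the respective field. The maximum principle gives

$$w_0\le\int_{x_1}^6e^{Pt^2/2}\int_{-\infty}^te^{-Py^2/2}\,dy\,dt\le Ce^{18P}.$$

The identity $\|\nabla u_0^e\|_{L^2}^2=\int fu_0^e+\frac{dP}2\|u_0^e\|_{L^2}^2$ and Nash's inequality then yield $\|u_0^e\|\le CP^2e^{18P}$.

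For the second field, let $F:=e^{\theta P\Phi_1}$ with $\theta:=0.99$. Since $|\nabla\Phi_1|\ge|x|$,

$$-L'F=\big(\theta P\Delta\Phi_1-\theta(1-\theta)P^2|\nabla\Phi_1|^2\big)F\le CP.$$

As $\Phi_1\ge20$ on $\partial\Omega$, the maximum principle gives $CPw_1+F\ge e^{19.8P}$. On $B(0,1)$ we have $F\le e^{P/2}$, so $\|u_1^e\|\ge c\|u_1^e\|_{L^1}\ge e^{19P}$.

If the relative error for the first field is at least one, we are done. Otherwise $\|u^G\|\le2\|u_0^e\|\le e^{-P/2}\|u_1^e\|$, and the claim holds for the second field.

(ii) Let $(\mu_k,g_k)$ be orthonormal Dirichlet eigenpairs of

$$-\Delta_{x'}+\tfrac14P^2|x'|^2-\tfrac12(d-1)P\quad\text{on }(-10,10)^{d-1}.$$

Keep those with $2P<\mu_k\le P^2/20$. Test functions supported in a small fixed cube give at least $cP^{d-1}$ eigenvalues below $P^2/20$. Comparison with the harmonic oscillator on $\mathbb R^{d-1}$ shows that only $O(1)$ of them are at most $2P$. So at least $cP^{d-1}$ pairs remain.

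Let $v_k$ solve $v_k''+P(x_1v_k)'=\mu_kv_k$ with $v_k(-10)=0$ and $v_k(4)=1$. The maximum principle gives $0\le v_k\le1$, and the equation then gives $|v_k'|\le CP$. On $[1,4]$, the function $e^{P(x_1-4)/20}-e^{-3P/20}$ is a subsolution. Hence $v_k\ge e^{-3P/20}$ on $[3/2,2]$.

For a unit vector $(c_k)$, put

$$g:=\sum_kc_kv_k(x_1)g_k(x'),\qquad\varphi:=e^{-P|x'|^2/4}g.$$

Then $\varphi$ is admissible in (5.2) for $j=1$, and $\|\nabla\varphi\|_{L^2(\omega_1^*)}\le CP$. For fixed $x_1$, the upper bound on $\mu_k$ implies $\int|x'|^2g^2\,dx'\le\frac14\int g^2\,dx'$. By Jensen's inequality,

$$\int\varphi^2\,dx'\ge e^{-P/8}\int g^2\,dx'\ge e^{-17P/40}\qquad\text{for }x_1\in[3/2,2].$$

Since $\chi_1=1$ there, Friedrichs' inequality bounds (5.2) from below by $cP^{-2}e^{-17P/40}>e^{-P/2}$. By the min-max principle, at least $cP^{d-1}$ eigenfunctions are selected. Their products with $\chi_1$ are nonzero and orthogonal in the energy inner product, which proves (ii). ∎

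## 6 Conclusions

For the continuous Dirichlet problem under (A$_s$), exponential ill-conditioning does not prevent fast convergence with a locally computed coarse space. It suffices to approximate nonnegative local adjoint solutions to a polynomially small relative error and to treat constants exactly. The resulting iteration converges pointwise at any prescribed rate. Its coarse dimension is $M\,\mathrm{Pe}^{2(d-1)/(2+s)}$ up to logarithms, which is optimal for this guarantee.

The results have several limits. For rough diffusion the constants depend on the contrast, and we do not treat outflow boundaries, vanishing diffusion or discretization. The powers of the logarithms are not claimed to be optimal. Theorem 5.1 concerns the pointwise estimate and Theorem 5.2 concerns one step of the iteration, so neither bounds GMRES iteration counts from below. Finally, the weights in Lemma 3.2 come from Harnack constants and are likely to be pessimistic. Since (3.6) is a local condition, it could instead be enforced adaptively on each subdomain, which is a natural next step towards an implementation.
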